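# Existence and Nonexistence of Fixed Points for Strict Pseudocontractions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Fixed point theorems for $\lambda$-strict pseudocontractions with respect to $p$, defined by the norm inequality, are usually reduced to theorems on nonexpansive mappings. We show that no such reduction exists in general. Let $p>1$ and $0<\lambda<1$. Every Banach space containing an isomorphic copy of $c_0$ has a bounded closed convex subset on which some $\lambda$-strict pseudocontraction is fixed point free. Kirk's theorem also fails for these mappings, in a renorming of $L^1$ that is uniformly convex in every direction. In contrast, they always have fixed points on weakly compact convex subsets of spaces isomorphic to asymptotically uniformly smooth spaces, and hence of all superreflexive spaces.

## 1. Introduction

Throughout, $E$ is a real Banach space, $C$ is a nonempty closed convex subset of $E$, and $\mathrm{Fix}(T)$ is the set of fixed points of a mapping $T:C\to C$. Given $p>1$ and $0\le\lambda<1$, we call $T$ a *$\lambda$-strict pseudocontraction with respect to $p$* if

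$$\|Tx-Ty\|^p\le\|x-y\|^p+\lambda\|(I-T)x-(I-T)y\|^p,\qquad x,y\in C. \tag{1.1}$$

The case $\lambda=0$ gives the nonexpansive mappings, and the case $p=2$ is the definition of Browder and Petryshyn [1]. A different Banach space definition uses the duality map (see [2]). It makes $I-T$ accretive and is not the one studied here.

In a Hilbert space with $p=2$, the mapping $(1-t)I+tT$ is nonexpansive for small $t>0$ and has the same fixed points as $T$ [1]. In 2007, Marino and Xu [3] asked whether their convergence theorem for strict pseudocontractions extends to uniformly convex spaces with Fréchet differentiable norm. Hu and Wang [4] extended the averaging argument to $p$-uniformly convex spaces, for $\lambda$ below a constant depending on the space. Under that restriction, Hu, Lin, and Wang [5] proved the strong convergence of

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_n\varphi(x_n)+(1-\beta_n)x_n\big),\qquad T_n=(1-\xi_n)I+\xi_nT, \tag{1.2}$$

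where $\varphi$ is a contraction and the parameters are suitably chosen. They assumed that the norm is uniformly Gâteaux differentiable, that $\mathrm{Fix}(T)\ne\emptyset$, and that $C$ has the fixed point property *for nonexpansive mappings*.

Much more is known about nonexpansive mappings. Kirk [6] proved that they have fixed points on weakly compact convex sets with normal structure, and Alspach [7] showed that weak compactness alone is insufficient. Three preprints of 2026 establish the fixed point property for all reflexive spaces [8], for weakly compact convex sets in all renormings of $c_0$ [9], and for all bounded closed convex sets in one renorming of $c_0$ [10]. This leads to a question underlying the approach of [1, 4, 5]:

*Does the fixed point property for nonexpansive mappings imply the fixed point property for strict pseudocontractions, at least when $\lambda$ is small?*

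The purpose of this paper is to answer this question negatively and to give conditions under which the reduction to nonexpansive mappings does hold. For every $p>1$ and $0<\lambda<1$, we obtain the following.

1. No space containing $c_0$, whatever its equivalent norm, has the fixed point property for the mappings (1.1). This applies in particular to the space of [10].
2. There is a weakly compact convex set with normal structure on which a mapping satisfying (1.1) has no fixed point.
3. Suppose that $C$ is weakly compact, and that $E$ is isomorphic to an asymptotically uniformly smooth space or has the generalized Gossez–Lami Dozo property. Then every mapping (1.1) has a fixed point, and it has the same fixed points as a nonexpansive self-mapping of $C$.

The case of an arbitrary reflexive space is not settled here.

## 2. Preliminaries

The space $E$ is *uniformly convex in every direction* (UCED) if $t_n\to0$ whenever $z\neq0$, $\|x_n\|,\|y_n\|\le1$, $x_n-y_n=t_nz$, and $\|x_n+y_n\|\to2$. Such a space is strictly convex and has normal structure [11, 12]. By Kirk's theorem, its nonempty weakly compact convex subsets have the fixed point property for nonexpansive mappings.

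The space $E$ has the *generalized Gossez–Lami Dozo* (GGLD) property if

$$\limsup_{m\to\infty}\limsup_{n\to\infty}\|x_m-x_n\|>1 \tag{2.1}$$

for every weakly null sequence with $\|x_n\|\to1$. This implies that weakly compact convex sets have normal structure [13].

The space $E$ is *asymptotically uniformly smooth* (AUS) if $\bar\rho(t)/t\to0$ as $t\downarrow0$, where

$$\bar\rho(t)=\sup_{\|x\|=1}\ \inf_{Y}\ \sup_{y\in Y,\ \|y\|\le1}\|x+ty\|-1 \tag{2.2}$$

and $Y$ runs over the closed subspaces of finite codimension. Uniformly smooth spaces and subspaces of $c_0$ are AUS, and an AUS space is an Asplund space, so it contains no copy of $\ell_1$ [14]. Every superreflexive space is isomorphic to a uniformly smooth space [15].

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The symbols $\lim_{n,\mathcal U}$ and $w\text{-}\lim_{n,\mathcal U}$ denote limits and weak limits along $\mathcal U$.

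The first lemma needs no geometric hypothesis. Large resolvent parameters are used in a similar way for cohypomonotone operators in Hilbert spaces [16].

**Lemma 2.1.** *Let $C$ have finite diameter $D$, let $T:C\to C$ satisfy (1.1), and put $A=I-T$. Then $T$ is Lipschitz, and for $s>0$ and $x\in C$ there is a unique $J_sx\in C$ with $J_sx+sAJ_sx=x$. There are constants $L_s\ge1$, decreasing to $1$ as $s\to\infty$, such that for all $x,y\in C$,*

$$\|J_sx-J_sy\|\le L_s\|x-y\|,\qquad \|AJ_sx\|\le D/s, \tag{2.3}$$

$$\|J_sx-y\|\le L_s\big(\|x-y\|+s\|Ay\|\big). \tag{2.4}$$

*Proof.* Let $u=x-y$ and $v=Ax-Ay$, and write

$$a=\|u\|,\qquad b=\|v\|,\qquad w=\|u+sv\|,\qquad \kappa=\lambda^{1/p},\qquad M=\frac{1+\kappa}{1-\kappa}.$$

By (1.1), $\|u-v\|\le a+\kappa b$. Hence $b\le2a/(1-\kappa)$, and $T$ is Lipschitz. The identity $(1+s)u=(u+sv)+s(u-v)$ gives

$$a\le w+s\big(\|u-v\|-a\big). \tag{2.5}$$

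Thus $a\le w+\kappa sb\le w+\kappa(w+a)$, so that $a\le Mw$ and $sb\le2Mw$.

If $a>w$, then (1.1) also gives $\|u-v\|-a\le b^p/a^{p-1}$, and (2.5) yields $a\le(1+(2M)^ps^{1-p})w$. In every case,

$$\|x-y\|\le L_s\|x-y+s(Ax-Ay)\|,\qquad L_s=\min\{M,\ 1+(2M)^ps^{1-p}\}. \tag{2.6}$$

This proves uniqueness. It also proves the Lipschitz estimate and (2.4) whenever $J_s$ exists. The remaining estimate follows from $sAJ_sx=x-J_sx$.

For all small $s$, the mapping $y\mapsto(x+sTy)/(1+s)$ is a contraction of $C$, so $J_s$ exists. Suppose that $J_s$ exists and $s<t\le s(1+1/M)$. Then

$$y\longmapsto J_s\Big(\frac st\,x+\Big(1-\frac st\Big)y\Big)$$

maps $C$ into itself with Lipschitz constant at most $M/(M+1)$. Its fixed point satisfies $y+tAy=x$. Repeating this step reaches every positive parameter. □

The next lemma is a form of the concentration argument of Kalton and Randrianarivony [17].

**Lemma 2.2.** *Let $E$ be isomorphic to an AUS space and let $\varepsilon>0$. There is an integer $k\geq1$ with the following property. Suppose that $b>0$, $z_0\in E$, and $z_j:\mathbb N^j\to E$ $(1\le j\le k)$ satisfy*

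$$z_{j-1}(\mathbf n)=w\text{-}\lim_{m,\mathcal U}z_j(\mathbf n,m),\qquad \|z_j(\mathbf n,m)-z_{j-1}(\mathbf n)\|\le b/k.$$

*Then*

$$\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\|z_k(n_1,\dots,n_k)-z_0\|\le\varepsilon b. \tag{2.7}$$

*Proof.* Since $\varepsilon$ is arbitrary, we may assume that the norm itself is AUS, that $E\neq\{0\}$, and that $b=1$. Put $\delta=\varepsilon/2$ and $\beta=\bar\rho(1/(k\delta))$.

Let $\|d_m\|\le1/k$ and $w\text{-}\lim_{m,\mathcal U}d_m=0$. The distance from $d_m$ to any closed subspace of finite codimension tends to zero along $\mathcal U$. Hence (2.2) gives

$$\lim_{m,\mathcal U}\|x+d_m\|\le(1+\beta)\|x\|\qquad\text{if }\|x\|\ge\delta.$$

A vector of norm less than $\delta$ is a convex combination of two vectors of norm $\delta$. Therefore $\phi(x)=\max\{\|x\|,\delta\}$ satisfies

$$\lim_{m,\mathcal U}\phi(x+d_m)\le(1+\beta)\phi(x),\qquad x\in E.$$

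Applying this $k$ times bounds the left side of (2.7) by $(1+\beta)^k\delta$. Since $k\beta\to0$ as $k\to\infty$, any large $k$ works. □

Dowling, Lennard, and Turett [18] used the following refinement of James's distortion theorem to construct fixed point free asymptotically nonexpansive mappings. We include a proof of the version needed here.

**Lemma 2.3** (see [18]). *Let $E$ contain an isomorphic copy of $c_0$, and let $\{\eta_n\}$ be a decreasing sequence in $(0,1/4]$. There are $e_n\in E$ such that, for all $t\in c_0$ and $k\ge1$,*

$$\Big\|\sum_{n\ge k}t_ne_n\Big\|\le(1+\eta_k)\sup_{n\ge k}|t_n|,\qquad |t_k|\le(1+4\eta_k)\Big\|\sum_{n\ge1}t_ne_n\Big\|. \tag{2.8}$$

*Proof.* Let $\{y_i\}$ be equivalent to the unit vector basis of $c_0$, with closed span $Y$. The numbers

$$\sup\Big\{\Big\|\sum_{i\ge m}a_iy_i\Big\|: a\text{ finitely supported},\ |a_i|\le1\Big\}$$

decrease to a positive limit, which we may take to be $1$ after scaling. Choose successive blocks $v_n$, with coefficients in $[-1,1]$, such that $\|v_n\|\to1$. Then

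$$\Big\|\sum_{n\ge k}t_nv_n\Big\|\le\gamma_k\sup_{n\ge k}|t_n|,\qquad\gamma_k\to1.$$

In particular, $\{v_n\}$ is weakly null.

Take $g_n\in Y^*$ of norm one with $g_n(v_n)=\|v_n\|$. After passing to a subsequence, $\{g_n\}$ is weak\* convergent. For distinct $n,m\ge k$, we have $|g_n(v_m)|\le\gamma_k-\|v_n\|$. Set

$$e_n=v_{2n}-v_{2n+1},\qquad f_n=\tfrac12(g_{2n}-g_{2n+1}).$$

Then $\|f_n\|\le1$, $f_n(e_n)\to1$, $\{e_n\}$ is weakly null, and $\{f_n\}$ is weak\* null. By passing inductively to a further subsequence, we obtain the first inequality in (2.8), together with

$$f_n(e_n)\ge1-\eta_n,\qquad |f_n(e_l)|\le2^{-l}\eta_n\quad(l\ne n).$$

For $x=\sum t_ne_n$, evaluation of $f_k$ gives $|t_k|\le\|x\|+2\eta_k\|t\|_\infty$. Taking the supremum over $k$ shows that $\|t\|_\infty\le2\|x\|$, and the second inequality follows. □

The last lemma is the main tool for the case of $c_0$. It turns a mapping that is almost nonexpansive near its approximate fixed points into a strict pseudocontraction.

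**Lemma 2.4.** *Let $p>1$, $0<\lambda<1$, $D>0$, and $q=p/(p-1)$. Choose $c>0$ so small that*

$$64pcD^p\le1,\qquad(8pcD)^q\le2c\lambda^{q/p}. \tag{2.9}$$

*Let $C$ have diameter at most $D$, let $S:C\to C$, and put $\mu(x)=\|x-Sx\|$. Assume that*

$$\|Sx-Sy\|\le\big(1+c\max\{\mu(x),\mu(y)\}^p\big)\|x-y\|,\qquad x,y\in C. \tag{2.10}$$

*Fix $x_0\in C$ and define*

$$Tx=(1-\theta(x))Sx+\theta(x)x_0,\qquad\theta(x)=4c\,\mu(x)^p. \tag{2.11}$$

*Then $T:C\to C$ satisfies (1.1), and $\mathrm{Fix}(T)=\mathrm{Fix}(S)$.*

*Proof.* The choice (2.9) is possible because $q>1$. Since $\mu\le D$, we have $\theta(x)\le1/16$ and $\|Tx-Sx\|\le\mu(x)/16$. Thus $T$ maps $C$ into itself and has the same fixed points as $S$.

Let $x,y\in C$ with $m=\mu(x)\ge\mu(y)$. Write

$$\theta=\theta(x),\qquad\Delta=\theta(x)-\theta(y),\qquad a=\|x-y\|,$$

$$v=(I-T)x-(I-T)y,\qquad v_0=(I-S)x-(I-S)y,\qquad b=\|v\|.$$

Direct calculation gives

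$$Tx-Ty=(1-\theta)(Sx-S y)+\Delta(x_0-Sy), \tag{2.12}$$

$$v=v_0+\theta(Sx-Sy)-\Delta(x_0-Sy). \tag{2.13}$$

By (2.10), $\|Sx-Sy\|\le(1+\theta/4)a\le2a$. Since $\mu(x)-\mu(y)\le\|v_0\|$,

$$0\le D\Delta\le4pcDm^{p-1}\|v_0\|\le\tfrac12\|v_0\|. \tag{2.14}$$

It follows from (2.13) that $\|v_0\|\le2b+4\theta a$. Substituting this into the middle term of (2.14) and using (2.9), we get

$$D\Delta\le\sigma b+\frac{\theta a}{4},\qquad\sigma=8pcDm^{p-1}.$$

Hence (2.12) and Hölder's inequality yield

$$\|Tx-Ty\|\le\Big(1-\frac\theta2\Big)a+\sigma b\le\Big[\Big(1-\frac\theta2\Big)^q+\sigma^q\lambda^{-q/p}\Big]^{1/q}\big(a^p+\lambda b^p\big)^{1/p}. \tag{2.15}$$

By (2.9), $\sigma^q\lambda^{-q/p}\le2cm^p=\theta/2$. The expression in square brackets is therefore at most $1$, which proves (1.1). □

## 3. Main Results

**Theorem 3.1.** *Let $E$ contain an isomorphic copy of $c_0$, and let $p>1$ and $0<\lambda<1$. There are a nonempty bounded closed convex set $C\subset E$ and a $\lambda$-strict pseudocontraction $T:C\to C$ with respect to $p$ such that $\mathrm{Fix}(T)=\emptyset$.*

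*Proof.* Choose $c$ as in (2.9) with $D=2$, and apply Lemma 2.3 with

$$\eta_n=\frac c6\,2^{-(n+1)p}.$$

By (2.8), the mapping $t\mapsto\sum t_ne_n$ is an isomorphic embedding of $c_0$, and $\|t\|_\infty\le2\|\sum t_ne_n\|$. Thus

$$C=\Big\{\sum t_ne_n:\ t\in c_0,\ 0\le t_n\le1\Big\}$$

is closed and convex, with diameter at most $2$. Define $S:C\to C$ by

$$S\Big(\sum t_ne_n\Big)=\sum\min\{1,\ t_n+2^{-n}\}\,e_n. \tag{3.1}$$

A fixed point would have $t_n=1$ for all $n$, which is impossible in $c_0$. Hence $\mu(x)=\|x-Sx\|>0$ on $C$.

We verify (2.10). Let $x=\sum t_ne_n$ and $y=\sum t_n'e_n$ belong to $C$. Put $m=\max\{\mu(x),\mu(y)\}$, and let $k\ge1$ be the least integer with $m\ge2^{-k-1}$.

If $1\le n<k$, then $m<2^{-k}$, so the $n$th coefficient of $Sx-x$ satisfies

$$\min\{1-t_n,\ 2^{-n}\}\le2m<2^{-k+1}\le2^{-n}.$$

Therefore the $n$th coefficient of $Sx$ is exactly $1$. The same holds for $Sy$. Consequently $Sx-Sy$ involves only indices $n\ge k$, where its coefficients have modulus at most $|t_n-t_n'|$. From (2.8),

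$$\|Sx-Sy\|\le(1+\eta_k)(1+4\eta_k)\|x-y\|\le(1+6\eta_k)\|x-y\|\le(1+cm^p)\|x-y\|. \tag{3.2}$$

Lemma 2.4 now provides the required mapping $T$. □

The main theorem of the preprint [10] gives an equivalent norm on $c_0$ in which every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point. We use that result only in the following corollary.

**Corollary 3.2.** *The space constructed in [10] has the fixed point property for nonexpansive mappings, but fails it for $\lambda$-strict pseudocontractions with respect to $p$, for every $p>1$ and every $0<\lambda<1$.*

We next show that the two properties also differ on weakly compact sets. The mapping is Alspach's [7], and the addition of a strictly convex term to a norm goes back to Zizler [12]. The point is to choose this term so that, on $Tf-Tg$, its nonconserved part depends only on $(I-T)f-(I-T)g$.

**Theorem 3.3.** *Let $p>1$, $0<\lambda<1$, and $\delta>0$. There is a UCED norm on $L^1[0,1]$ with*

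$$\|h\|_1\le\|h\|\le(1+\delta)\|h\|_1$$

*and with the following property. The weakly compact convex set $C=\{f:0\le f\le1\}$ admits a $\lambda$-strict pseudocontraction $T:C\to C$ with respect to $p$ that preserves the integral and whose only fixed points are the constant functions $0$ and $1$.*

*Proof.* The set $C$ is convex, closed, and uniformly integrable, hence weakly compact. For $f\in C$ and $h\in L^1[0,1]$, put

$$(Tf)(t)=\begin{cases}\min\{2f(2t),1\},&0\le t<\frac12,\\ \max\{2f(2t-1)-1,0\},&\frac12\le t\le1,\end{cases}\qquad (Vh)(t)=\frac12\Big[h\Big(\frac t2\Big)+h\Big(\frac{t+1}2\Big)\Big]. \tag{3.3}$$

The linear operator $V$ preserves integrals and has norm one on $L^1$. The functions $r\mapsto\min\{2r,1\}$ and $r\mapsto\max\{2r-1,0\}$ are nondecreasing and have sum $2r$. Hence $V|Tf-Tg|=|f-g|$, and

$$VTf=f,\qquad\int Tf=\int f,\qquad\|Tf-Tg\|_1=\|f-g\|_1. \tag{3.4}$$

If $h$ is constant on the dyadic intervals of length $2^{-n}$, then $V^nh=\int h$. By density, $V^nh\to\int h$ in $L^1$ for every $h$. Thus $Vh=h$ only when $h$ is constant. If $Tf=f$, then (3.4) gives $Vf=f$, so $f$ is constant. Inspection of (3.3) now shows that $\mathrm{Fix}(T)=\{0,1\}$.

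Let $I_1,I_2,\dots$ enumerate the dyadic intervals. For $0<\varepsilon\le\lambda$, define

$$\|h\|^p=\|h\|_1^p+\varepsilon\Big|\int_0^1h\Big|^p+\varepsilon\sum_{j\ge1}2^{-j}\Big|\int_{I_j}(h-Vh)\Big|^p. \tag{3.5}$$

This is a norm, and it satisfies the stated bounds when $\varepsilon$ is small.

To see that it is UCED, let $z\ne0$. If all the integrals in the sum vanish at $z$, then $z=Vz$, so $z$ is constant and $\int z\ne0$. Thus one of the linear functionals $\ell$ occurring in (3.5) has $\ell(z)\ne0$. Suppose that $\|x_n\|,\|y_n\|\le1$, $x_n-y_n=t_nz$, and $\|x_n+y_n\|\to2$. Each term in (3.5) is convex, so

$$\frac{|\ell(x_n)|^p+|\ell(y_n)|^p}{2}-\Big|\frac{\ell(x_n)+\ell(y_n)}2\Big|^p\longrightarrow0.$$

These scalar sequences are bounded and $|\cdot|^p$ is strictly convex. Hence $t_n\ell(z)\to0$, and $t_n\to0$.

Finally, let $f,g\in C$, and put $u=f-g$, $w=Tf-Tg$, and $v=u-w$. By (3.4),

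$$w-Vw=w-u=-v. \tag{3.6}$$

It follows that

$$\|w\|^p=\|u\|_1^p+\varepsilon\Big|\int_0^1u\Big|^p+\varepsilon\sum_{j\ge1}2^{-j}\Big|\int_{I_j}v\Big|^p\le\|u\|^p+\lambda\|v\|^p,$$

which is (1.1). □

**Corollary 3.4.** *With the norm, set, and mapping of Theorem 3.3, put $C_0=\{f\in C:\int f=1/2\}$.*

(i) *The set $C_0$ is weakly compact and convex and has normal structure, but $T:C_0\to C_0$ has no fixed point.*

(ii) *No nonexpansive self-mapping of $C$ has the same fixed point set as $T$.*

(iii) *If $x_1\in C_0$ and $\varphi$ has the constant value $1/2$, then no subsequence of (1.2) converges weakly to a fixed point of $T$, whatever the parameters in $[0,1]$.*

*Proof.* The set $C_0$ is weakly closed, convex, invariant under $T$, and disjoint from $\{0,1\}$. Together with the UCED property, this gives (i) and (iii). In a strictly convex space the fixed point set of a nonexpansive self-mapping of a convex set is convex, which gives (ii). □

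We turn to existence. In the next theorem, (1.1) and nonexpansiveness refer to the given norm, which need not be smooth or strictly convex. Nested compositions of resolvents and convex combinations are also used, for nonexpansive mappings, in [8, 9].

**Theorem 3.5.** *Let $E$ be isomorphic to an AUS space, and let $C\subset E$ be nonempty, weakly compact, and convex. Let $T:C\to C$ be a $\lambda$-strict pseudocontraction with respect to $p$, where $p>1$ and $0\le\lambda<1$. Then $\mathrm{Fix}(T)\ne\emptyset$. Moreover, there is a nonexpansive mapping $R:C\to C$ with $\mathrm{Fix}(R)=\mathrm{Fix}(T)$ whose iterates converge uniformly to a nonexpansive retraction of $C$ onto $\mathrm{Fix}(T)$.*

*Proof.* Use the notation of Lemma 2.1, and define

$$d(x)=\sup_{\eta>0}\ \inf\{\|x-w\|:\ w\in C,\ \|Aw\|\le\eta\}. \tag{3.7}$$

The sets in (3.7) are nonempty by (2.3). The function $d$ is $1$-Lipschitz and bounded by $D$. Since $T$ is continuous, $d(x)=0$ if and only if $Tx=x$. We construct a nonexpansive $R:C\to C$ with

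$$\|Rx-x\|\le3d(x),\qquad d(Rx)\le\tfrac12d(x). \tag{3.8}$$

Take $k$ from Lemma 2.2 for $\varepsilon=1/48$. Choose $N$ with $L_N^k\le2$, and set $t_j=1/(k-j+1)$. For $x\in C$ and $(n_1,\dots,n_k)\in\mathbb N^k$, put $s_j=N+n_j$ and define

$$y_k=J_{s_k}x,\qquad y_j=J_{s_j}\big(t_jx+(1-t_j)y_{j+1}\big)\quad(j=k-1,\dots,1). \tag{3.9}$$

Let $z_k(n_1,\dots,n_k)=y_1$. By weak compactness, we can successively define

$$z_{j-1}(n_1,\dots,n_{j-1})=w\text{-}\lim_{n_j,\mathcal U}z_j(n_1,\dots,n_j)\in C.$$

Set $Rx=z_0$. As a function of $x$, the point $y_1$ has Lipschitz constant at most $L_{s_1}\cdots L_{s_k}$. Weak lower semicontinuity of the norm therefore shows that $R$ is nonexpansive.

Fix $x$ and put $r=d(x)$. Choose $w_m\in C$ with $Aw_m\to0$ and $\|x-w_m\|\to r$. By (2.4), the convex function

$$\psi(y)=\limsup_{m\to\infty}\|y-w_m\|$$

satisfies $\psi(J_sy)\le L_s\psi(y)$. Hence $\psi(y_j)\le L_N^kr\le2r$, and

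$$\|y_j-x\|\le3r,\qquad1\le j\le k. \tag{3.10}$$

This proves the first inequality in (3.8), and both inequalities if $r=0$. Assume now that $r>0$.

We estimate the effect of replacing the single index $n_j$ by $n_j'$. For $j<k$, (2.3), (2.4), and (3.10) give

$$\|y_j-y_{j+1}\|\le2\big(t_j\|x-y_{j+1}\|+s_j\|Ay_{j+1}\|\big)\le6rt_j+\frac{2s_jD}{s_{j+1}}. \tag{3.11}$$

The point $y_{j+1}$ does not depend on $n_j$. Thus the replacement changes $y_j$ by at most

$$12rt_j+\frac{2(s_j+s_j')D}{s_{j+1}},\qquad s_j'=N+n_j'.$$

For $j=k$, it changes $y_k$ by at most $6r\le12rt_k$, by (3.10). In either case, $y_1$ depends on $y_j$ with Lipschitz constant at most

$$2\prod_{i<j}(1-t_i)=\frac{2}{kt_j}.$$

Take the weak limits in $n_k,\dots,n_{j+1}$. The term containing $1/s_{j+1}$ disappears, and we obtain

$$\|z_j(\mathbf n,n_j)-z_j(\mathbf n,n_j')\|\le24r/k.$$

Taking also the weak limit in $n_j'$ gives $\|z_j(\mathbf n,n_j)-z_{j-1}(\mathbf n)\|\le24r/k$. Lemma 2.2 now yields

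$$\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\|y_1-Rx\|\le r/2. \tag{3.12}$$

Since $\|Ay_1\|\le D/(N+n_1)$, this implies $d(Rx)\le r/2$. Thus (3.8) holds.

It follows from (3.8) that $Rx=x$ if and only if $d(x)=0$, so $\mathrm{Fix}(R)=\mathrm{Fix}(T)$. It also follows that

$$d(R^mx)\le2^{-m}D,\qquad\|R^{m+1}x-R^mx\|\le3\cdot2^{-m}D.$$

Hence $R^m$ converges uniformly to a nonexpansive mapping $P:C\to C$ with $d(Px)=0$. The range of $P$ lies in $\mathrm{Fix}(T)$, and $P$ fixes every point of that set. □

**Corollary 3.6.** *Let $p>1$ and $0<\lambda<1$. Consider the following property of $E$: every $\lambda$-strict pseudocontraction with respect to $p$ of a nonempty bounded closed convex subset into itself has a fixed point.*

(i) *Every superreflexive space has this property.*

(ii) *Suppose that $E$ is isomorphic to an AUS space and embeds isomorphically into a space with an unconditional basis. Then $E$ has this property if and only if it is reflexive.*

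*Proof.* Theorem 3.5 gives (i) and the sufficiency in (ii). A nonreflexive closed subspace of a space with an unconditional basis contains $c_0$ or $\ell_1$ [19, Section 1.c]. The AUS hypothesis excludes $\ell_1$, so Theorem 3.1 gives the necessity. □

Although normal structure is insufficient, the condition (2.1) restores Kirk's conclusion.

**Theorem 3.7.** *Let $E$ have the GGLD property, and let $C\subset E$ be nonempty, weakly compact, and convex. If $T:C\to C$ satisfies (1.1) with $p>1$ and $0\le\lambda<1$, then $\mathrm{Fix}(T)$ is nonempty and is the fixed point set of a nonexpansive self-mapping of $C$.*

*Proof.* Put $Rx=w\text{-}\lim_{n,\mathcal U}J_nx$. By (2.3) and (2.4), $R$ is nonexpansive and $\mathrm{Fix}(T)\subset\mathrm{Fix}(R)$. Kirk's theorem gives $\mathrm{Fix}(R)\ne\emptyset$.

Let $Rz=z$ and $r=\lim_{n,\mathcal U}\|J_nz-z\|$. The weak closure of $\{J_nz:n\ge1\}$ is a weakly compact subset of a separable subspace, so it is weakly metrizable. We can therefore choose $n_1<n_2<\cdots$ such that $z_i=J_{n_i}z$ converges weakly to $z$ and $\|z_i-z\|\to r$.

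Since $Az_j\to0$, (2.4) gives

$$\limsup_{j\to\infty}\|z_i-z_j\|\le L_{n_i}r. \tag{3.13}$$

If $r>0$, the sequence $(z_i-z)/r$ violates (2.1). Thus $z_i\to z$ in norm, and $Az=0$. □

*Remark 3.8.* These results relate to earlier work as follows.

1. On weakly compact domains, Theorem 3.5 obtains a nonexpansive mapping with the same fixed points as $T$ without the $p$-uniform convexity and the restriction on $\lambda$ in [4] and [5, Lemma 2.1]. Corollary 3.4 shows that some geometric hypothesis is necessary. The mapping $R$ is defined by weak limits, and we do not claim that (1.2) converges under the hypotheses of Theorem 3.5.

2. For $\lambda=0$, Theorem 3.5 contains the main theorem of [9] and the superreflexive case of [8]. For asymptotically nonexpansive mappings, a transfer theorem for the super fixed point property was proved by Wiśnicki [20].

3. The closest predecessor of Theorem 3.1 is the result of [18] for asymptotically nonexpansive mappings. Condition (1.1) constrains a single application of $T$, and the expansion it permits vanishes with $(I-T)x-(I-T)y$. The truncation in (3.1) and Lemma 2.4 are what meet this requirement.

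4. Whether every reflexive space has the fixed point property for the mappings (1.1) remains open.
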